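\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\NEXP}{\mathbf{NEXPTIME}}
\newcommand{\EXPSPACE}{\mathbf{EXPSPACE}}
\newcommand{\TNEXP}{\mathbf{2NEXPTIME}}
\newcommand{\ACK}{\mathbf{ACK}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Intv}{\mathit{Intv}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\jmp}{\mathit{jmp}}
\newcommand{\rate}{\mathit{rate}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\flow}{\mathsf{flow}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\ktop}{\mathsf{top}}
\newcommand{\kmid}{\mathsf{mid}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
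\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[proposition]{Claim}

\title{Complexity of bounded-horizon timeline-based planning\\ with resources over dense temporal domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timeline-based planners describe a system by state variables whose timelines are tied together by synchronization rules. Over dense time, plan existence is undecidable, even with one state variable and rules that look only into the future. Practical problems, however, come with a horizon, and also with resources, such as a battery, whose level must stay within bounds. We determine the complexity of this setting for arbitrary synchronization rules, tokens of positive duration, numbers written in binary, and resources on which tokens act by integer jumps and constant integer rates. The answer depends on how the tokens that may be arbitrarily short act on each resource. The problem is $\EXPSPACE$-complete if they act only by jumps and all capacities are finite, and in particular if there are no resources. It is $\TNEXP$-complete if we also admit resources on which they act only by rates, and Ackermann-complete if we further drop the condition on capacities. If they can act on the same resource in both ways, it is undecidable, already for horizon $32$. All lower bounds hold with one state variable, at most one resource, and the future semantics of trigger rules.
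\end{abstract}

\section{Introduction}

\emph{Timeline-based planning} (TP) specifies what a system has to do by constraining the histories of its components~\cite{Mus94,CMOU16}. A component is a \emph{state variable}. Its history, or \emph{timeline}, is a sequence of \emph{tokens}, each of which holds one value for some amount of time. \emph{Synchronization rules} relate the endpoints of tokens: a \emph{trigger rule} asks for suitable witness tokens whenever a given value occurs, and a \emph{trigger-less rule} asks for them once.

Over discrete time, plan existence is $\EXPSPACE$-complete, and it is $\NEXP$-complete when a horizon is given~\cite{GMCO17}. Over dense time it is undecidable~\cite{BMMPW20}. Bozzelli, Molinari, Montanari, and Peron~\cite{BMMP19} showed that it remains so with a single state variable and under the \emph{future semantics}, where no witness may start before its trigger. Decidability has been obtained by restricting the form of the trigger rules or the choice of their witnesses~\cite{BMMP18,BMP19}.

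The dense-time model studied in these works differs in two respects from the one used in applications. First, applications fix a \emph{horizon}, whereas the reduction of~\cite{BMMP19} spends one time unit on each step of a counter machine. Second, applications involve \emph{resources}, such as energy or memory, which activities produce and consume~\cite{Lab03,Chien10,Europa12,UCCO18}. Over dense time a horizon does not bound the number of tokens, so it is not clear whether the resulting problem is decidable. Without resources, decidability follows, with a non-elementary bound, from the theorem of Ouaknine, Rabinovich, and Worrell on the monadic logic of order and metric over bounded time~\cite{ORW09}. That logic cannot express resource levels, and neighbouring models give reason for caution. Time-bounded reachability in rectangular hybrid automata becomes undecidable once negative rates are allowed~\cite{BDGORW11}. The time-bounded energy problem for weighted timed automata is in $\NEXP$ for one weight, but undecidable for multi-weighted automata~\cite{BLM14}.

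In this paper, we classify dense-time TP with a horizon and with resources, placing no restriction on the rules. Tokens have positive duration and numbers are written in binary. A token may change a resource by a \emph{jump} when it starts, and at a constant \emph{rate} while it lasts. Values with a positive minimum duration may do both freely. The complexity is determined by the remaining values, which we call \emph{brief}. A resource is \emph{discrete} if brief values act on it only by jumps, \emph{continuous} if they act on it only by rates, and \emph{hybrid} otherwise. We prove that plan existence is decidable for any number of discrete and continuous resources, and that one hybrid resource makes it undecidable. Table~\ref{tab:results} gives the exact complexities. The differences between its entries are due to density: with integer time points a plan has at most exponentially many tokens, and every case is in $\NEXP$.

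\begin{table}[t]
\centering
\begin{tabular}{r|c|c}
Resources & Finite capacity & Infinite capacity\\ \hline
Discrete & $\EXPSPACE$-complete & Ackermann-complete\\
Continuous & $\TNEXP$-complete & $\TNEXP$-complete\\
Hybrid & Undecidable & Undecidable
\end{tabular}
\caption{The bounded TP problem (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Without resources it is $\EXPSPACE$-complete. When several kinds of resources are admitted together, the hardest of their entries applies.}
\label{tab:results}
\end{table}

For the upper bounds, we stack the unit intervals of a plan on top of each other, as in~\cite{ORW09}. The rules then define a regular language, and each resource turns into one counter per time unit. These counters need no zero tests, so that results on discrete and continuous vector addition systems apply~\cite{BH17,LS19,BHMTZ25}. For the lower bounds, we use the token-copying rule of~\cite{BMMP19}, but let the computation advance \emph{within} a time unit, while the different time units serve as memory. Time-bounded metric temporal logic is $\EXPSPACE$-hard for a similar reason~\cite{ORW09}. Our main new observation is that the copying rule turns a \emph{single} resource, which is only required to stay non-negative, into many independent counters that must all end at zero. We combine it with the budgeted zero tests of~\cite{CLLLM21} and with the rescaling of continuous runs used in~\cite{Bal24}, where continuous counters with zero tests are shown to be undecidable. A related use of continuous counters under a succinct control appears in~\cite{BMTZ24}.

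\section{Preliminaries}\label{sec:prelim}

We write $\Intv$ for the set of intervals of non-negative reals with endpoints in $\Nat\cup\{\infty\}$, and $\Intv_{(0,\infty)}$ for those that are unbounded or contain $0$. All numbers in an input are written in binary, and \emph{exponential} means at most $2^{p(n)}$, where $p$ is a polynomial and $n$ is the input size. Let $F_0(n)=n+1$, and let $F_{k+1}(n)$ be the result of applying $F_k$ to $n$ for $n+1$ times. The class $\ACK$ consists of the problems solvable in time $F_{g(n)}(g(n))$ for some primitive recursive $g$. Completeness for it refers to primitive recursive reductions~\cite{Sch16}.

\subsection{The TP Problem}

We use the framework of~\cite{BMMP19}, with one difference: we require tokens to have positive duration. The reduction given there also satisfies this requirement.

\begin{definition}
A \emph{state variable} $x=(V_x,T_x,D_x)$ consists of a finite set $V_x$ of values, a transition function $T_x:V_x\to 2^{V_x}$, and a duration constraint $D_x:V_x\to\Intv$ with $0\notin D_x(v)$ for all $v$. A \emph{timeline} for $x$ is a non-empty finite sequence of \emph{tokens} $(v_0,d_0)\cdots(v_m,d_m)$ with $d_i\in D_x(v_i)$ for $i\le m$ and $v_{i+1}\in T_x(v_i)$ for $i<m$. Its $i$-th token has start time $\st=\sum_{l<i}d_l$ and end time $\en=\st+d_i$. A \emph{multi-timeline} for a finite set $SV$ of state variables consists of one timeline for each of them.
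\end{definition}

We assume that different variables have disjoint sets of values. Rules refer to tokens through \emph{names} $o,o',\ldots$, and two names may denote the same token. For $e,e'\in\{\st,\en\}$, $I\in\Intv$, and $k\in\Nat$, the \emph{atoms}
\[
o\le^{e,e'}_I o',\qquad o\le^e_I k,\qquad k\le^e_I o
\]
mean $e'(o')-e(o)\in I$, \ $k-e(o)\in I$, and $e(o)-k\in I$, respectively.

\begin{definition}
An \emph{existential statement} has the form $\exists o_1[x_1=v_1]\cdots\exists o_m[x_m=v_m].\,\mathcal C$, where $\mathcal C$ is a conjunction of atoms. It holds if each $o_i$ can be mapped to a token with value $v_i$ on the timeline of $x_i$ so that $\mathcal C$ is true. A \emph{synchronization rule} has one of the forms
\[
\top\to\mathcal E_1\vee\cdots\vee\mathcal E_k,\qquad o_0[x_0=v_0]\to\mathcal E_1\vee\cdots\vee\mathcal E_k,
\]
where the $\mathcal E_i$ are existential statements. A rule of the first form (\emph{trigger-less}) has no free names, and it is satisfied if some $\mathcal E_i$ holds. In a rule of the second form (\emph{trigger rule}) only $o_0$ may be free in the $\mathcal E_i$. It is satisfied if some $\mathcal E_i$ holds for each choice of $o_0$ among the tokens with value $v_0$.
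\end{definition}

This is the \emph{standard semantics}. The \emph{future semantics} adds the atom $o_0\le^{\st,\st}_{[0,\infty[}o_i$ for every quantified name $o_i$ of a trigger rule. Upper bounds for the standard semantics therefore apply to both.

\subsection{Horizons and Resources}

\begin{definition}
A \emph{resource} $r$ consists of a capacity $\kappa_r\in\Nat\cup\{\infty\}$, an initial level $\iota_r\in\Nat$ with $\iota_r\le\kappa_r$, and integers $\jmp_r(v)$ and $\rate_r(v)$ for each value $v$. Its \emph{level} at time $t$ in a multi-timeline is
\[
\lambda_r(t)=\iota_r+J_r(t)+\Phi_r(t).
\]
Here $J_r(t)$ is the sum of $\jmp_r(v)$ over the tokens with value $v$ that start at or before $t$, and $\Phi_r(t)$ is the sum, over all tokens, of $\rate_r(v)$ times the length of $[\st,\en]\cap[0,t]$.
\end{definition}

\begin{definition}
A \emph{domain} $P$ consists of finite sets of state variables $SV$, of synchronization rules, and of resources. For an integer $H\ge1$, an \emph{$H$-plan} of $P$ is a multi-timeline such that every timeline ends at time $H$, every rule is satisfied, and $0\le\lambda_r(t)\le\kappa_r$ for all resources $r$ and all $t\in[0,H]$. The \emph{bounded TP problem} asks, given $P$ and $H$, whether $P$ has an $H$-plan.
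\end{definition}

A value $v\in V_x$ is \emph{brief} if $D_x(v)$ has left endpoint $0$. A token whose value is not brief lasts at least one time unit, so an $H$-plan has at most $|SV|\cdot H$ such tokens. A resource $r$ is \emph{discrete} if $\rate_r(v)=0$ for all brief $v$, \emph{continuous} if $\jmp_r(v)=0$ for all brief $v$, and \emph{hybrid} if it is neither.

\subsection{Counter Systems}

A \emph{counter system} is a finite automaton equipped with \emph{integer} counters and \emph{real} counters, all of which must stay non-negative. Every transition carries an integer vector $z$. A \emph{discrete} transition adds $z$ to the integer counters. A \emph{continuous} transition adds $\alpha z$ to the real counters, for a freely chosen $\alpha\in\,]0,1]$. The \emph{reachability problem} asks whether, from an initial state and given natural counter values, one can reach a final state with all counters at zero. Along a fixed path, the conditions on the factors $\alpha$ are linear with integer coefficients. Hence it makes no difference whether the factors are real or rational. We use three known results, in which $g$ is a suitable primitive recursive function.
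\begin{enumerate}
\item[(R1)] Without integer counters, reachability is in $\NP$~\cite[Theorem~4.14]{BH17}.
\item[(R2)] Without real counters, reachability is $\ACK$-hard~\cite{CO21,Ler21}, and a positive instance of size $n$ with $d$ counters has a witnessing path of length at most $F_{g(d)}(g(n))$~\cite{LS19}.
\item[(R3)] Let $\Sigma\subseteq\Int^d$ be finite and let $y,y'$ be non-negative rational vectors, of total size $n$. The words over $\Sigma$ that can lead from $y$ to $y'$ when read as continuous transitions are accepted by a nondeterministic finite automaton (NFA) of Ackermannian size, that is, of size at most $F_{g(n)}(g(n))$~\cite[Theorem~2.2 and Section~2.3]{BHMTZ25}.
\end{enumerate}

\begin{proposition}\label{prop:mixed}
Reachability for counter systems is in $\ACK$.
\end{proposition}
\begin{proof}
Given a system of size $n$, replace its real counters by the NFA of (R3), which reads the vectors of the continuous transitions. The product has the same witnessing paths, Ackermannian size, and at most $n$ counters, all of them integer. By (R2), a shortest witness has length bounded by a fixed number of nested applications of $F_m$ to $m$, where $m$ is primitive recursive in $n$. Taking $m$ large enough, this is at most $F_{m+1}(m)$. We enumerate the paths of the original system up to that length and test each one by linear programming.
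\end{proof}

\section{Decidability of the bounded TP problem without hybrid resources}\label{sec:upper}

This section is devoted to the upper bounds.

\begin{theorem}\label{thm:upper}
For arbitrary synchronization rules, under either semantics, the bounded TP problem is
\begin{enumerate}
\item[(1)] in $\EXPSPACE$, if every resource is discrete and has finite capacity;
\item[(2)] in $\TNEXP$, if every resource is continuous, or is discrete and has finite capacity;
\item[(3)] in $\ACK$, if no resource is hybrid.
\end{enumerate}
\end{theorem}

The proof has three steps. We separate the jumps of each resource from its rates, translate the rules into a finite automaton, and attach counters to that automaton.

\begin{proposition}\label{prop:normal}
Given $H$ and a domain $P$ without hybrid resources, one can compute in polynomial time a number $M$ and a domain $P'$ whose resources are partitioned into \emph{integral} ones, which have all rates equal to $0$, and \emph{fluid} ones, which have infinite capacity, such that:
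\begin{enumerate}
\item[(a)] if $P'$ has an $H$-plan, then so does $P$;
\item[(b)] if $P$ has an $H$-plan, then $P'$ has one in which at most $M$ tokens have a non-zero jump on some fluid resource.
\end{enumerate}
In cases (1) and (2) of Theorem~\ref{thm:upper}, the integral resources have finite capacity. In case (1), moreover, all rates of brief values in $P'$ are $0$.
\end{proposition}
\begin{proof}
For each resource $r$ of finite capacity, add a resource with capacity $\kappa_r$, initial level $\kappa_r-\iota_r$, and opposite jumps and rates. It is of the same kind as $r$, and its level is $\kappa_r-\lambda_r$. All upper bounds on levels now follow from the lower bounds.

Each continuous resource is made fluid by dropping its capacity. At most $|SV|\cdot H$ tokens have a non-zero jump on such resources.

Every other resource $r$ is discrete. For it we add a state variable $x_r$ with three fresh values, denoted $-1,0,1$. All transitions and all positive durations are allowed, and no rule mentions $x_r$. We replace $r$ by two resources:
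\begin{itemize}
\item an integral one, with the initial level, capacity, and jumps of $r$, on which the value $u$ of $x_r$ has jump $u$;
\item a fluid one, with initial level $0$ and the rates of $r$, on which the value $u$ of $x_r$ has jump $-u$.
\end{itemize}
All other effects are zero. Let $G(t)$ be the sum of the values of the $x_r$-tokens that start at or before $t$. The two levels are $\iota_r+J_r+G$ and $\Phi_r-G$. Their sum is $\lambda_r$, which proves (a).

For (b), take an $H$-plan of $P$. Since $r$ is discrete, the continuous function $\Phi_r$ has at most $2|SV|H+1$ linear pieces. Their slopes are bounded in absolute value by $S=|SV|\cdot\max_v|\rate_r(v)|$. Define
\[
G(t)=\lim_{u\downarrow t}\lfloor\Phi_r(u)\rfloor\qquad(0\le t<H),
\]
let $G$ be $0$ before time $0$, and extend it to $H$ by its left limit. This is a right-continuous step function. Its steps are $\pm1$, and there are at most $(2|SV|H+1)(SH+2)$ of them. It is therefore realized by a timeline for $x_r$ whose tokens start at $0$ and at the steps. Continuity of $\Phi_r$ gives $\Phi_r-G\ge0$. Since $J_r$ is an integer-valued right-continuous step function, for $t<H$ we have
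\[
\iota_r+J_r(t)+G(t)=\lim_{u\downarrow t}\lfloor\lambda_r(u)\rfloor\in[0,\kappa_r],
\]
and this level does not change at $H$. We take for $M$ the sum of $|SV|\cdot H$ and the bounds on the numbers of steps. The last two assertions hold by construction.
\end{proof}

We now encode multi-timelines of length $H$ by words. A \emph{column} is a map $a$ that assigns to each variable $x$ and each \emph{row} $0\le h<H$ a pair $a(x,h)\in V_x\times\{0,1\}$, consisting of a value and a \emph{flag}. The \emph{cells} of a non-empty word $w=a_0\cdots a_{n-1}$ of columns are the pairs $(h,i)$ with $0\le h<H$ and $0\le i<n$, ordered lexicographically. For the variable $x$, the cell $(h,i)$ carries $a_i(x,h)$. The word is \emph{coherent} if, for each $x$:
\begin{itemize}
\item the cell $(0,0)$ has flag $1$;
\item if a cell follows one with value $v$, then it has either flag $0$ and value $v$, or flag $1$ and a value in $T_x(v)$.
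\end{itemize}
A \emph{timing} of $w$ is a sequence $f$ of reals $0=f_0<f_1<\cdots<f_n=1$. It gives the cell $(h,i)$ the time $h+f_i$. An extra cell $(H,0)$ stands for time $H$.

A coherent word and a timing define sequences of tokens $\Pi(w,f)$: a token for $x$ runs from a cell flagged for $x$ to the next such cell, or to $(H,0)$ if there is none. These sequences form a multi-timeline if they meet the duration constraints. Conversely, every multi-timeline whose timelines end at $H$ has this form. It suffices to let $f_0,\ldots,f_{n-1}$ enumerate the fractional parts of its start times.

\begin{proposition}\label{prop:fold}
For every domain $P$ and horizon $H$ there is an NFA $\mathcal A$ over columns with the following property. For each non-empty word $w$ and \emph{each} timing $f$ of $w$, the automaton accepts $w$ iff $w$ is coherent and $\Pi(w,f)$ satisfies the duration constraints and the rules of $P$. States and letters of $\mathcal A$ have descriptions of exponential length. Its initial states, final states, and transitions can be recognized in exponential time.
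\end{proposition}
\begin{proof}
Coherence is checked by storing the first and the most recent column. A duration constraint is equivalent to the trigger rule $o[x=v]\to o\le^{\st,\en}_{D_x(v)}o$. It thus suffices to build one automaton for each rule and to take the product.

\paragraph{Atoms.}
The time of $(h',i')$ minus the time of $(h,i)$ equals $h'-h$ if $i=i'$. It lies in $]h'-h,h'-h+1[$ if $i<i'$, and in $]h'-h-1,h'-h[$ if $i>i'$. The time of $(h,i)$ itself equals $h$ if $i=0$, and lies in $]h,h+1[$ otherwise. All constants are integers. Hence the truth of an atom depends only on the rows of the cells involved, on the order of their column indices, and on which of these indices are $0$.

\paragraph{Existential statements.}
Consider a statement with $k$ names, counting the trigger if there is one. A \emph{placement} specifies the above data for the $2k$ endpoints: a row in $\{0,\ldots,H\}$ for each of them, the order of their column indices (with ties), and which indices are $0$. We keep the placements that make all atoms true, put each start before the corresponding end, and use row $H$ only with index $0$. There are exponentially many of them.

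An NFA chooses a placement and, while reading $w$, guesses the columns of the endpoints in the prescribed order. At each letter it then knows how every cell of that letter compares with the cell of every endpoint. For each name $o[x=v]$ it checks, in the $x$-components, that
\begin{itemize}
\item the start cell carries $(v,1)$;
\item the cells strictly between the start cell and the end cell have flag $0$;
\item the end cell has flag $1$, unless it is $(H,0)$.
\end{itemize}
It accepts when all endpoints have been located. Its accepting runs describe exactly the assignments of tokens to names that satisfy the statement. Taking the union over the statements of a rule gives an NFA $\mathcal B$ with exponentially many states. For a trigger-less rule, $\mathcal B$ is the required automaton.

\paragraph{Trigger rules.}
Call a transition of $\mathcal B$ an \emph{$h$-transition} if it locates the start of the trigger $o_0[x_0=v_0]$ in row $h$ of the current letter. Let $X_i$ be the set of states reached from initial states on $a_0\cdots a_{i-1}$. Let $Y_i$ be the set of states from which $a_i\cdots a_{n-1}$ is accepted. The rule is satisfied iff, whenever $a_i(x_0,h)=(v_0,1)$, there is an $h$-transition on $a_i$ from a state in $X_i$ to a state in $Y_{i+1}$.

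This condition is checked by an NFA with states $(X_i,Y_i)$. It computes the sets $X_i$ and guesses the sets $Y_i$. It verifies that $Y_i$ is the set of $a_i$-predecessors of $Y_{i+1}$ and that $Y_n$ is the set of final states. A pair of sets of states of $\mathcal B$ has exponential size, and each check takes exponential time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P'$ and $M$ be given by Proposition~\ref{prop:normal}, and let $\mathcal A$ be the automaton of Proposition~\ref{prop:fold} for $P'$.

\paragraph{Resources along a word.}
To each column $a$ we attach vectors $\jmp(a)$ and $\rate(a)$, indexed by the pairs $(r,h)$ of a resource and a row. The $(r,h)$-entry of $\rate(a)$ is the sum of $\rate_r(v)$ over the values in row $h$ of $a$. The $(r,h)$-entry of $\jmp(a)$ is the sum of $\jmp_r(v)$ over those of these values that have flag $1$. For a coherent word $w$, a timing $f$, and a vector $y_0$, put
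\[
y_{i+1}=y_i+\jmp(a_i)+(f_{i+1}-f_i)\,\rate(a_i)\qquad(0\le i<n).
\]
Then $\Pi(w,f)$ respects the resource bounds iff some $y_0$ satisfies the following conditions:
\begin{enumerate}
\item[(L)] $y_0(r,0)=\iota_r$, and $y_0(r,h)=y_n(r,h-1)$ for $1\le h<H$;
\item[(B)] the $(r,h)$-entries of all vectors $y_i$ and $y_i+\jmp(a_i)$ lie between $0$ and $\kappa_r$.
\end{enumerate}
Indeed, by induction on $h$, (L) determines $y_0$ and makes $y_i(r,h)$ the level of $r$ just before time $h+f_i$. Adding $\jmp(a_i)$ gives the level at that time, and the level is affine until the time of the next cell.

Call a column \emph{special} if its jump vector is non-zero on some fluid entry. By Proposition~\ref{prop:normal}, $P$ has an $H$-plan iff $\mathcal A$ accepts a word with at most $M$ special columns that satisfies (L) and (B) for some $f$ and $y_0$.

\paragraph{The counter system.}
We use a counter $(r,h)$ for each resource and row, and a second counter $(r,h)'$ when $h\ge1$. They are integer counters if $r$ is integral, and real counters if $r$ is fluid. Initially $(r,0)$ holds $\iota_r$ and the others hold $0$. There are also real counters $\tau,\gamma_1,\ldots,\gamma_M$, which initially hold $1$. The system works in three phases.
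\begin{enumerate}
\item For each $r$ and $h\ge1$, a loop has vector $+1$ on both $(r,h)$ and $(r,h)'$. This phase guesses $y_0$ and keeps a copy of it.
\item The system follows an accepting run of $\mathcal A$ and counts the special columns, allowing at most $M$ of them. It processes a column $a$ as follows.
\begin{itemize}
\item A discrete transition adds the integral entries of $\jmp(a)$.
\item If $a$ is the $m$-th special column, a continuous transition follows, whose vector consists of the fluid entries of $\jmp(a)$ and of $-1$ on $\gamma_m$.
\item Finally, a continuous transition has the fluid entries of $\rate(a)$ and $-1$ on $\tau$.
\end{itemize}
\item For each $r$ and $h\ge1$, a loop has vector $-1$ on both $(r,h-1)$ and $(r,h)'$. Further loops decrease each counter $(r,H-1)$ and each $\gamma_m$ that was not used in phase~2.
\end{enumerate}
The counters of an integral resource $r$ of finite capacity are stored in the control state and confined to $[0,\kappa_r]$.

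Suppose that all counters end at zero. A counter $\gamma_m$ used in phase~2 is decreased only once, so that transition has factor $1$ and performs the jump exactly. The factors of the transitions that decrease $\tau$ are positive and sum to $1$, so they are the differences $f_{i+1}-f_i$ of a timing. Phase~3 forces (L), and (B) holds throughout phase~2. Conversely, a word, a timing, and a vector $y_0$ as above give a path on which all counters end at zero.

The system has exponentially many counters and can be built in doubly exponential time. Proposition~\ref{prop:mixed} now proves (3). In case (2), all integer counters are stored in the control state, so (R1) gives membership in $\TNEXP$.

\paragraph{The exponential space bound.}
Assume that we are in case (1). The rate vectors of two consecutive columns can differ only if a token with a non-brief value starts or ends in the second one. This happens at most $2|SV|H$ times. From a word, delete every column, other than the first, that is not special and has the same rate vector as its predecessor. The fluid entries of the jump and rate vectors of the remaining columns form the \emph{profile} of the word. Its length is at most $1+M+2|SV|H$.

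Whether some timing satisfies (L) and (B) on the fluid entries depends only on the profile. In one direction we add up the durations of the merged columns. In the other we subdivide them and use convexity. This condition is a system of linear inequalities of exponential size. On the integral entries, (L) and (B) do not depend on the timing.

We therefore guess a profile and solve its system. We then guess the integral entries of $y_0$, and guess the word one column at a time. While doing so we run $\mathcal A$, match the word against the profile, and update the integral entries, checking (B) at each step and (L) at the end. This takes exponential space, and Savitch's theorem proves (1).
\end{proof}

\section{Hardness and undecidability of the bounded TP problem}\label{sec:lower}

We now show that the bounds of Theorem~\ref{thm:upper} are tight, and that hybrid resources cannot be admitted.

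\begin{theorem}\label{thm:lower}
For domains with \emph{one state variable} and all intervals in $\Intv_{(0,\infty)}$, under either semantics, the bounded TP problem is
\begin{enumerate}
\item[(1)] $\EXPSPACE$-hard without resources;
\item[(2)] $\TNEXP$-hard with one resource that has no jumps, whether its capacity is finite or infinite;
\item[(3)] $\ACK$-hard with one resource that has no rates and has infinite capacity;
\item[(4)] undecidable for $H=32$ with one hybrid resource, whether its capacity is $1$ or infinite.
\end{enumerate}
\end{theorem}

All four reductions pass through the same intermediate problem. A \emph{weighted tile system} consists of a finite set of tiles, horizontal and vertical compatibility relations, sets of tiles allowed on the left, right, top, and bottom borders, a height $N\ge2$, and vectors $\jmp(\theta),\rate(\theta)\in\Int^d$ for each tile $\theta$. A \emph{tiling} is an array of tiles, with $N$ rows and any number $n\ge1$ of columns, that respects the relations and the borders. Let $\theta_0,\ldots,\theta_{n-1}$ be its bottom row. A \emph{run} is a tiling together with positive reals $\delta_0,\ldots,\delta_{n-1}$ of sum $1$ such that the vectors
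\[
y_0=0,\qquad y_i+\jmp(\theta_i),\qquad y_{i+1}=y_i+\jmp(\theta_i)+\delta_i\,\rate(\theta_i)\qquad(0\le i<n)
\]
are non-negative and $y_n=0$. We refer to their $d$ coordinates as counters.

\begin{proposition}\label{prop:tiles}
From a weighted tile system one can build, in polynomial time, a domain that has an $(N+3d)$-plan, under either semantics, iff the system has a run. The domain has one state variable, intervals in $\Intv_{(0,\infty)}$, and one resource of infinite capacity (none if $d=0$). If the tiles have no jumps (respectively, no rates), then neither does the resource.
\end{proposition}
\begin{proof}
The timeline lists the rows of the tiling, one per time unit, and then repeats the bottom row $3d$ times.

\paragraph{Definition of the state variable.}
A value of $x$ consists of a tile, a set of \emph{marks} from $\{\first,\last\}$, and a \emph{type} in $\{\ktop,\kmid,0,1,\ldots,3d\}$. The marks $\first$ and $\last$ and the types $\ktop$ and $0$ may accompany only tiles allowed on the left, right, top, and bottom border, respectively. Every duration constraint is $]0,\infty[$. The transition function is as follows.
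\begin{itemize}
\item A value not marked $\last$ may be followed by any value of the same type that is not marked $\first$ and has a horizontally compatible tile.
\item A value marked $\last$ has no successor if its type is $3d$. Otherwise, it may be followed by any value that is marked $\first$ and is not of type $\ktop$.
\end{itemize}

\paragraph{Rules for the rows.}
One trigger-less rule asks for a token of type $\ktop$ marked $\first$. Such a token can only be the first of the timeline. A second one asks for a token $o$ of type $\ktop$ marked $\last$ that ends at time $1$, by means of the atoms $o\le^{\en}_{[0,\infty[}1$ and $1\le^{\en}_{[0,\infty[}o$. Consequently, the tokens in $[0,1]$ form a \emph{row}: they have the same type and compatible tiles, and exactly the first and the last of them carry the respective marks.

For a value $v$ whose type is not $3d$, let $\mathit{Below}(v)$ be the set of values $u$ that have the same marks as $v$ and satisfy the following. If $v$ has type $\ktop$ or $\kmid$, then $u$ has type $\kmid$ or $0$, and its tile may be placed below that of $v$. If $v$ has a numerical type $k$, then $u$ has type $k+1$ and the same tile. We add the copying rule of~\cite{BMMP19}:
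\[
o[x=v]\to\bigvee_{u\in\mathit{Below}(v)}\exists o'[x=u].\;
o\le^{\st,\st}_{[0,1]}o'\wedge o\le^{\st,\st}_{[1,\infty[}o'\wedge
o\le^{\en,\en}_{[0,1]}o'\wedge o\le^{\en,\en}_{[1,\infty[}o'.
\]
The witness starts after the trigger, so the two semantics agree.

Suppose that the tokens in $[h,h+1]$ form a row. If its type is $3d$, the timeline ends there. Otherwise, their copies cover $[h+1,h+2]$. As durations are positive, this interval contains no other token. Marks are preserved, so the copies again form a row, with the same durations. Hence a timeline that ends at $N+3d$ satisfies the rules iff it lists a tiling, in rows of types $\ktop,\kmid,\ldots,\kmid,0$, followed by copies of its bottom row of types $1,\ldots,3d$, with the same durations $\delta_0,\ldots,\delta_{n-1}$, of sum $1$, in all rows.

\paragraph{Definition of the resource.}
The initial level is $0$, and the types $\ktop$, $\kmid$, and $0$ have no effect on it. Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Let $1\le c\le d$, and let $j$ and $\rho$ be the $c$-th entries of the jump and rate vectors of a tile. A value with that tile has the following effects:
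\[
\begin{array}{c|ccc}
\text{type}&3c-2&3c-1&3c\\ \hline
\text{jump}&j&2j^-&-2j^+\\
\text{rate}&\rho&2\rho^-&-2\rho^+
\end{array}
\]
Let $j_i$ and $\rho_i$ be these entries for the $i$-th bottom tile, and put
\[
\mathit{gain}=\sum_i(j_i^++\delta_i\rho_i^+),\qquad \mathit{loss}=\sum_i(j_i^-+\delta_i\rho_i^-).
\]
Suppose that the level is $0$ just before the row of type $3c-2$. During that row it equals counter $c$, and it ends at $\mathit{gain}-\mathit{loss}$. During the next row it rises monotonically by $2\,\mathit{loss}$. During the third it falls monotonically by $2\,\mathit{gain}$, and so ends at $\mathit{loss}-\mathit{gain}$. Thus the level is non-negative throughout the three rows iff counter $c$ stays non-negative and ends at $0$. In that case the level is again $0$ after them. Induction on $c$ completes the proof.
\end{proof}

It is convenient to describe weighted tile systems by programs. A \emph{program} is a finite automaton, with one initial and one final state, whose transitions carry instructions on $d$ non-negative real counters. For $z\in\Int^d$, the instruction $\jump(z)$ adds $z$. The instruction $\flow(z)$ adds $\delta z$ for a chosen \emph{duration} $\delta\ge0$, and $\flow^+(z)$ does the same with $\delta>0$. We write a vector by listing its non-zero entries. A transition may also have a \emph{tag}, which is $1$ or $2$. An \emph{execution} leads from the initial to the final state, and it starts and ends with all counters at zero. Its \emph{time} is the sum of its durations. It is \emph{$N$-bounded} if it takes at most $N$ steps with tag $1$ and at most $2^N-1$ steps with tag $2$.

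\begin{proposition}\label{prop:programs}
From a program and a number $N\ge2$ one can build, in polynomial time, a weighted tile system of height $N$, with the same counters, that has a run iff the program has an $N$-bounded execution of time less than $1$. If the program has no jumps (respectively, no flows), then the tiles have no jumps (respectively, no rates).
\end{proposition}
\begin{proof}
Give a $\jump(z)$-transition the jump vector $z$ and rate $0$, and a flow transition the rate vector $z$ and jump $0$. To account for $\delta=0$, give each $\flow$-transition (but no $\flow^+$-transition) a twin with the same tag and zero vectors. Append an untagged transition with zero vectors that leads from the final state to a new final state. Executions of time less than $1$ now correspond to paths from zero to zero whose steps have positive durations of sum $1$: the steps that are not flows share the remaining time.

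A tile consists of a transition, which supplies its vectors, and of bits $(b_m,b'_m,\mathit{in}_m,\mathit{out}_m)$ for $m=1,2$, subject to
\[
\mathit{out}_m=b_m\wedge\mathit{in}_m,\qquad b'_1=b_1\vee\mathit{in}_1,\qquad b'_2=b_2\oplus\mathit{in}_2 .
\]
Horizontal neighbours have consecutive transitions, and $b'_m$ on the left equals $b_m$ on the right. Vertical neighbours have the same transition, and $\mathit{out}_m$ above equals $\mathit{in}_m$ below. On the left border, the transition leaves the initial state and $b_1=b_2=0$. On the right border, it enters the final state. On the top border, $\mathit{in}_m=1$ iff the transition has tag $m$. On the bottom border, $\mathit{out}_1=\mathit{out}_2=0$.

The columns of a tiling spell a path of the program. The $N$ bits $b_1$ of a column count the earlier steps with tag $1$ in unary, and the bits $b_2$ count those with tag $2$ in binary. The bottom border forbids overflow, which is exactly $N$-boundedness.
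\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $d=0$, the existence of a run is the corridor tiling problem with the fixed dimension written in binary. This is $\EXPSPACE$-hard~\cite{vEB97}, so Proposition~\ref{prop:tiles} gives (1). A counter system without real counters is an untagged program that has only jumps, once an initial jump loads its counters. Hence (R2) and Propositions~\ref{prop:tiles} and~\ref{prop:programs}, with $N=2$, give (3).

\paragraph{A routine for Post's correspondence problem.}
For (2) and (4), consider an instance $(u_1,v_1),\ldots,(u_m,v_m)$ of Post's correspondence problem (PCP) over the alphabet $\{1,2\}$. A solution is a non-empty sequence of indices with $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$. Its \emph{length} is the length of this word.

A \emph{register} $Z$ is a pair of counters $Z$ and $\bar Z$, and its \emph{size} is $Z+\bar Z$. We write $\move(z)$ for the instruction $\flow(z)$ extended, for every register $Z$, by the entry $-z(Z)$ on $\bar Z$. The instruction $\move^+(z)$ is obtained from $\flow^+(z)$ in the same way. Both preserve all sizes. For the moment we also allow an instruction $\zero(Z)$, which blocks unless $Z=0$.

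We use five registers $X_1,X_2,Y,U,W$. \emph{Pushing} a letter $\sigma\in\{1,2\}$ on $X_i$ means executing
\[
\begin{array}{ll}
\move(X_i{:}-3,\ Y{:}+1);&\zero(X_i);\\
\move(W{:}-3,\ U{:}+3,\ Y{:}+\sigma);&\zero(W);\\
\move(U{:}-1,\ W{:}+1);&\zero(U);\\
\move(Y{:}-1,\ X_i{:}+1);&\zero(Y).
\end{array}
\]
The routine $Q$ repeats the following one or more times: it chooses an index $i$, pushes the letters of $u_i$ on $X_1$, and pushes the letters of $v_i$ on $X_2$. It then executes $\move(X_1{:}-1,\ X_2{:}-1)$; $\zero(X_1)$; $\zero(X_2)$.

\begin{claim}\label{claim:pcp}
Suppose that $W=\varepsilon>0$, that $X_1=X_2=Y=U=0$, and that all five sizes are at least $\varepsilon$. Then $Q$ can be completed iff the instance has a solution. A solution of length $\ell$ lets $Q$ finish with $8\ell+2$ zero tests, in time at most $(6\ell+1)\varepsilon$, and with all registers restored.
\end{claim}

Indeed, the tests determine the four durations in a push. The push replaces $X_i$ by $(X_i+\sigma\varepsilon)/3$ and restores $Y$, $U$, and $W$. It keeps $X_i,Y,U,W$ in $[0,\varepsilon]$ and takes time at most $3\varepsilon$. After $\sigma_1\cdots\sigma_k$ has been pushed, $X_i/\varepsilon$ has the ternary expansion $0.\sigma_k\cdots\sigma_1$. No digit is $0$, so this number determines the word. The last three instructions can be executed iff $X_1=X_2$. This proves the claim.

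It remains to implement the zero tests.

\paragraph{Zero tests by jumps.}
If $Z$ has size $1$, then the sequence $\jump(\bar Z{:}-1)$; $\jump(\bar Z{:}+1)$ can be executed iff $Z=0$, and it changes nothing. We implement the tests of $Q$ in this way. Let $z$ be the vector with entry $1$ on the five barred counters, and consider the untagged program
\[
\jump(z);\quad\move^+(W{:}+1);\quad Q;\quad\move(W{:}-1);\quad\jump(-z).
\]
Its second instruction chooses $\varepsilon\in\,]0,1]$. By Claim~\ref{claim:pcp}, any execution yields a solution. Conversely, a solution of length $\ell$ yields an execution of time at most $(6\ell+3)\varepsilon$, which is less than $1$ for small $\varepsilon$. We apply Propositions~\ref{prop:programs} and~\ref{prop:tiles} with $N=2$ and $d=10$. As PCP is undecidable, this proves (4) for infinite capacity, with $H=32$.

For capacity $1$, note that no counter of this program ever exceeds $1$, and that every tiling has at least two columns. We modify the resource of Proposition~\ref{prop:tiles}. The types $3c-1$ and $3c$ now have no effect, except that in type $3c-1$ the mark $\first$ contributes the jump $+1$ and the mark $\last$ the jump $-1$. The first of these jumps respects the capacity iff counter $c$ has ended at $0$, and the second one restores the level $0$. So the equivalence in Proposition~\ref{prop:tiles} still holds.

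\paragraph{Zero tests on a budget.}
For (2) we have no jumps. We adapt the technique of~\cite{CLLLM21}, using two further counters $B_1$ and $B_2$ as budgets. For $m=1,2$, let $\test_m(Z)$ be
\[
\move(Z{:}+1,\ B_m{:}-1);\quad\move(Z{:}-1,\ B_m{:}-1),
\]
where the first instruction has tag $m$. Suppose that $Z$ has size $C$ and value $\zeta$. The first duration is at most $C-\zeta$, and the second is at most $C$. Thus the test takes at most $2C$ from $B_m$. Call it \emph{exact} if it takes $2C$. An exact test is possible iff $\zeta=0$, and it leaves $Z$ at $0$.

We use $N$ tests on the first budget to produce a second budget that pays for $2^N-1$ tests. Let $N$ be even, and add two registers $K_0$ and $K_1$. The program is as follows.
\begin{enumerate}
\item $\flow^+(\bar K_0{:}+1,\ \bar K_1{:}+1,\ B_1{:}+2N)$. Call its duration $C$.
\item $\flow^+(K_0{:}+1,\ \bar K_0{:}-1,\ W{:}+1,\ \bar X_1{:}+1,\ \bar X_2{:}+1,\ \bar Y{:}+1,\ \bar U{:}+1)$. Call its duration $\varepsilon$.
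\item Repeat any number of times:
\[
\begin{array}{ll}
\move(K_0{:}-1,\ K_1{:}+2,\ B_2{:}+2);&\test_1(K_0);\\
\move(K_1{:}-1,\ K_0{:}+2,\ B_2{:}+2);&\test_1(K_1).
\end{array}
\]
\item Run $Q$, with $\test_2(Z)$ in place of $\zero(Z)$. Then repeat $\test_2(Y)$ any number of times.
\item For each counter $c$ other than $B_1$ and $B_2$, execute $\flow(c{:}-1)$.
\end{enumerate}
During steps 3 and 4, the registers $K_0$ and $K_1$ have size $C$, and those of $Q$ have size $\varepsilon$.

Consider an $N$-bounded execution. The counter $B_1$ receives $2NC>0$, and it is emptied by at most $N$ tests, each taking at most $2C$. So there are exactly $N$ such tests, and all are exact. It follows that the $k$-th doubling move in step~3 has duration $2^{k-1}\varepsilon$. Hence $B_2$ receives
\[
\sum_{k=1}^{N}2\cdot2^{k-1}\varepsilon=2\varepsilon\,(2^N-1).
\]
It is emptied by at most $2^N-1$ tests, each taking at most $2\varepsilon$, so these are all exact as well. Step~4 therefore runs $Q$ faithfully, and by Claim~\ref{claim:pcp} the instance has a solution.

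Conversely, suppose that there is a solution of length $\ell$ with $8\ell+2\le2^N-1$. Choose $C=2^N\varepsilon$, perform $N$ doubling moves, and run $Q$ as in Claim~\ref{claim:pcp}, making all tests exact. Spend the rest of $B_2$ on exact tests of $Y$, and empty the other counters. This is an $N$-bounded execution. All its durations are proportional to $\varepsilon$, so its time is less than $1$ for small $\varepsilon$.

\paragraph{Conclusion of the reduction.}
Fix a nondeterministic Turing machine that runs in doubly exponential time. The computation-history reduction to PCP~\cite[Section~5.2]{Sip13} applies unchanged to nondeterministic machines. After a fixed-length encoding of its alphabet, it maps an input of length $n$, in polynomial time, to an instance over $\{1,2\}$ that has a solution iff the input is accepted. In that case some solution has length polynomial in $n$ and in the running time. This length is at most $2^{2^{q(n)}}$ for a fixed polynomial $q\ge1$.

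Take $N=2^{q(n)}+4$. This number is even and has polynomially many bits, and $8\cdot2^{2^{q(n)}}+2\le2^N-1$. The input is thus accepted iff the above program has an $N$-bounded execution of time less than $1$. The program has no jumps, so Propositions~\ref{prop:programs} and~\ref{prop:tiles} prove (2) for infinite capacity. Finally, the level of the resulting resource never exceeds $H$ times the largest absolute value of its rates. This number can serve as a finite capacity.
\end{proof}

\end{document}
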